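# Universal Consistency of Nearest Neighbor Regression with Learned Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor rules are often run with a distance fitted to the same labels that they average. Stone's universal consistency theorem does not apply to such rules. We determine exactly which families of norms on $\mathbb R^d$ can be used in this way without losing universal consistency.

Two conditions are necessary and sufficient: the norms must have uniformly bounded distortion, and their balls must have finite VC dimension. When both hold, the norm and the number of neighbors may depend arbitrarily on the labelled sample and on the query, as long as the number of neighbors stays in the usual range. The $L_p$ error then tends to zero almost surely for every distribution with $\mathbb E|Y|^p<\infty$, $p>1$. When either fails, some rule that uses one norm for all queries is inconsistent for binary classification.

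We also treat families that grow with the sample size. The VC dimension may grow at any rate that is negligible relative to the number of neighbors, and no faster. For local Mahalanobis metrics, the condition number may not grow at all.

## 1 Introduction

Given labelled points $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\mathbb R$ and a query $x$, the $k$-nearest neighbor ($k$-NN) rule returns the mean label of the $k$ points closest to $x$. Stone (1977) proved that this rule is *universally consistent*: if $k\to\infty$ and $k/n\to0$, it converges to the regression function with no assumption of smoothness or of a density. His theorem requires weights that do not depend on the labels. Two widely used classes of methods violate this requirement.

**Global metric learning.** Methods such as NCA (Goldberger et al., 2004), ITML (Davis et al., 2007) and LMNN (Weinberger and Saul, 2009) fit a matrix $A$ to the labelled sample. They then run $k$-NN on that same sample with the Mahalanobis norm $\sqrt{u^\top Au}$.

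**Local metric learning.** The methods of Short and Fukunaga (1981) and Hastie and Tibshirani (1996) fit a new metric at each query, using the labels of nearby points. A small number of labels then serves both to choose the neighborhood and to compute the prediction.

We ask when Stone's guarantee survives this reuse of the labels. We look for an answer that depends only on the family of norms being searched, so that it holds for every training objective and every optimizer. For a fixed family, the answer turns out to be the same for global and for local methods.

### 1.1 Background on Families of Norms

Write $|\cdot|$ for the Euclidean norm. The **distortion** of a norm $\rho$ on $\mathbb R^d$ is
$$\kappa(\rho)=\frac{\max_{|u|=1}\rho(u)}{\min_{|u|=1}\rho(u)}.$$
For a nonempty family $\mathcal N$ of norms, put $\kappa(\mathcal N)=\sup_{\rho\in\mathcal N}\kappa(\rho)$. Let $V(\mathcal N)\ge1$ be the **VC dimension** of the class of balls $\{u:\rho(u)\le r\}$, where $\rho\in\mathcal N$ and $r>0$. Proportional norms define the same neighbors, and we identify them.

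For $d\ge2$, neither quantity controls the other. The Mahalanobis norms have unbounded distortion. Their balls are half-spaces in the variable $uu^\top$, so $V\le d(d+1)/2+1$.

In the other direction, the family of all norms of distortion at most $\kappa$ has $V=\infty$ for every $\kappa>1$. To see this, let $\Sigma$ be a finite subset of an open unit hemisphere and let $A\subseteq\Sigma$. The convex hull of $A\cup(-A)\cup\{|u|\le1/\kappa\}$ is the unit ball of such a norm, and it meets $\Sigma$ exactly in $A$.

### 1.2 Framework and Notation

The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. The law of $X$ is an arbitrary Borel probability measure $\mu$ on $\mathbb R^d$, and $f(x)=\mathbb E[Y\mid X=x]$. We write $\mathbb I[\cdot]$ for indicators, $[n]=\{1,\dots,n\}$, and
$$\#_n(U)=\sum_{i=1}^n\mathbb I[X_i\in U].$$
The letter $C$ denotes constants that depend only on $d$, the distortion bound $\kappa$ and the exponent $p$.

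### 1.3 Differences between Fixed and Learned Metrics

#### 1.3.1 Risks

For $p>1$, the risk of an estimator $\hat f_n$ is the random variable
$$\mathcal R_p(\hat f_n)=\int|\hat f_n(x)-f(x)|^p\,\mu(dx).$$
When $Y\in\{0,1\}$, let $\mathrm{Err}_n$ be the probability, over both the sample and the test pair, that $\mathbb I[\hat f_n(X)>1/2]\ne Y$. Let $\mathrm{Err}^*$ be the Bayes error. The plug-in inequality (Devroye et al., 1996, Theorem 2.2) gives
$$0\le \mathrm{Err}_n-\mathrm{Err}^*\le2\,\big(\mathbb E\,\mathcal R_p(\hat f_n)\big)^{1/p}.\tag{1}$$

#### 1.3.2 Estimators

All our estimators have the form
$$\hat f_n(x)=\sum_{i=1}^nw_{ni}(x)Y_i.\tag{2}$$
For the $k$-NN rule with norm $\rho$, let $r$ be the $k$-th smallest of the numbers $\rho(X_i-x)$. Points at distance less than $r$ get weight $1/k$. As in Stone (1977), points at distance exactly $r$ share the remaining weight equally.

A **selector** assigns a norm in $\mathcal N$ to each $n$, each labelled sample and each query. We require only that the resulting weights be jointly measurable. The selector is **global** if it ignores the query. Our main results are the following.

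**Theorem 1 (Characterization).** *Let $\mathcal N$ be a family of norms on $\mathbb R^d$, and let $k_n\to\infty$, $k_n/n\to0$. The following statements about the $k_n$-NN rule are equivalent.*

*(a) $\kappa(\mathcal N)<\infty$ and $V(\mathcal N)<\infty$.*

*(b) For every global selector and every distribution with $Y\in\{0,1\}$, we have $\mathrm{Err}_n\to\mathrm{Err}^*$.*

*(c) For every selector, every $p>1$ and every distribution with $\mathbb E|Y|^p<\infty$, we have $\mathcal R_p(\hat f_n)\to0$ almost surely and in expectation.*

**Theorem 2 (Growing families).** *Let $k_n\to\infty$, $k_n/n\to0$, and let the norm be selected from $\mathcal N_n$ at sample size $n$.*

*(i) If $\sup_n\kappa(\mathcal N_n)<\infty$, then (c) holds if and only if $V(\mathcal N_n)/k_n\to0$.*

*(ii) If $d\ge2$ and $\mathcal N_n$ consists of the Mahalanobis norms of distortion at most $\kappa_n$, then (c) holds if and only if $\sup_n\kappa_n<\infty$.*

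*In both cases, when (c) fails, some selector is inconsistent for binary classification.*

### 1.4 Related work

For a fixed norm, Devroye et al. (1994) proved almost sure convergence of $k$-NN regression, assuming $k/\log n\to\infty$ when the labels are unbounded. Györfi et al. (2002) and Hansmann et al. (2019) give strong consistency results for kernel and partitioning estimates. Györfi et al. (2026) treat unbounded labels in metric spaces with a fixed metric.

The closest distribution-free results concern random norms. Devroye et al. (1996, Chapter 26) consider norms of bounded distortion computed from the unlabelled points. Hatko (2015) proves universal consistency for classification with norms from a bounded family that are independent of the sample and the query. He also discusses why Stone's theorem does not reach label-dependent distances, and proves consistency of a two-stage rule that splits the sample. Theorem 1 identifies the exact condition under which the split can be removed.

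Other forms of adaptation to the labels have been analyzed. Nobel (1996) treats data-dependent partitions, and Balsubramani et al. (2019) choose $k$ locally for classification in a fixed metric. Einmahl and Mason (2005) obtain uniformity in the bandwidth under regularity assumptions. Bettinger et al. (2026) combine a VC condition with shape regularity of the neighborhoods, as we do. They obtain rates for Lipschitz regression functions, with light-tailed noise and lower bounds on the mass of neighborhoods. We make none of these assumptions.

Our proofs adapt the cone argument of Stone (1977), which Hatko made uniform over bounded families, and the greedy coverings of Besicovitch and of Morse (1947). Other borrowed devices are credited where they appear.

### 1.5 Outline

Section 2 proves a consistency theorem for general label-dependent weights. Its main ingredient is an almost sure maximal inequality over all norms of bounded distortion. Section 3 gives the counterexamples and completes the proofs of Theorems 1 and 2. The remaining proofs are in the Appendix.

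## 2 Local averaging with a learned norm

In this section $\kappa<\infty$ is fixed. The families $\mathcal N_n$ satisfy $\kappa(\mathcal N_n)\le\kappa$ and $V_n:=V(\mathcal N_n)<\infty$. We scale every norm of distortion at most $\kappa$ so that
$$|u|\le\rho(u)\le\kappa|u|.\tag{3}$$
The weights in (2) are measurable functions of the query and the labelled sample.

**Assumption 3 (Monotone weights).** *The weights are nonnegative and sum to at most one. For every sample and query $x$, there is $\rho\in\mathcal N_n$ such that $w_{ni}(x)$ is a nonincreasing function of $\rho(X_i-x)$.*

**Assumption 4 (Local and spread weights).** *For every $\delta>0$, almost surely,*
$$\int\Big(1-\sum_iw_{ni}(x)\,\mathbb I[|X_i-x|\le\delta]\Big)\mu(dx)\to0,\qquad\int\min\{1,V_n\max_iw_{ni}(x)\}\,\mu(dx)\to0.$$

**Theorem 5 (Consistency with learned weights).** *Suppose that Assumptions 3 and 4 hold and that $\mathbb E|Y|^p<\infty$ for some $p>1$. Then $\mathcal R_p(\hat f_n)\to0$ almost surely and in expectation.*

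We first reduce the weights to averages over balls. Let $\mathcal I_n(x)$ be the collection of nonempty sets of the form $\{i\in[n]:\rho(X_i-x)\le r\}$, with $\rho\in\mathcal N_n$ and $r>0$. Let $\mathcal I_n^\kappa(x)\supseteq\mathcal I_n(x)$ be the collection obtained from all norms satisfying (3). For a fixed index set $I$, membership in either collection is an open condition on $(x,X_1,\dots,X_n)$. The maxima below are therefore measurable.

Under Assumption 3, the set $I_s=\{i:w_{ni}(x)>s\}$ belongs to $\mathcal I_n(x)$ for $0\le s<w^*:=\max_iw_{ni}(x)$. For any numbers $a_i$,
$$\sum_iw_{ni}(x)a_i=\int_0^{w^*}\sum_{i\in I_s}a_i\,ds,\qquad\int_0^{w^*}|I_s|\,ds\le1.\tag{4}$$

### 2.1 A Maximal Inequality

Let $Z\ge0$ be a function of $(X,Y)$, with sample values $Z_i$. Define
$$M_nZ(x)=\max_{I\in\mathcal I_n^\kappa(x)}\frac1{|I|}\sum_{i\in I}Z_i .$$

**Theorem 6 (Maximal inequality).** *If $p>1$ and $\mathbb EZ^p<\infty$, then*
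$$\sup_n\mathbb E\int(M_nZ)^p\,d\mu\le C\,\mathbb EZ^p\quad\text{and}\quad\limsup_{n\to\infty}\int(M_nZ)^p\,d\mu\le C\,\mathbb EZ^p\ \text{ a.s.}$$

The balls in this maximum can form a class of infinite VC dimension, so their empirical and true masses need not be comparable. We replace them by unions of sectors, for which a comparison is possible.

**Sectors.** Put $\eta=1/(9\kappa)$ and $\hat u=u/|u|$. Fix an ordered $\eta$-net $\Theta$ of the Euclidean unit sphere, of size $\gamma\le(1+18\kappa)^d$. The sector with apex $y$, direction $e\in\Theta$ and radius $r\ge0$ is
$$S(y,e,r)=\{y\}\cup\{y+u:\ 0<|u|\le r,\ |\hat u-e|\le2\eta\}.$$
These sets increase with $r$, and $S(y,e,r)=\bigcap_{r'>r}S(y,e,r')$.

Let $e(y,x)$ be the first element of $\Theta$ within $\eta$ of $(x-y)/|x-y|$. If $x=y$, take the first element of $\Theta$. Set
$$D(y,x)=S\big(y,e(y,x),\tfrac32|x-y|\big).$$

**Lemma 7 (Sector lemma).** *The set $D(y,x)$ contains the closed Euclidean ball with center $x$ and radius $\eta|x-y|/2$. If $\rho$ satisfies (3), then $\rho(z-x)\le\rho(y-x)$ for all $z\in D(y,x)$.*

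**Proof.** Both claims are trivial if $x=y$. Otherwise put $v=x-y$. If $|u-v|\le\eta|v|/2$, then $0<|u|\le\frac32|v|$ and $|\hat u-\hat v|\le2|u-v|/|v|\le\eta$. This proves the first claim.

For the second, let $z=y+u\in D(y,x)$ with $u\ne0$, and put $t=|u|/|v|\le3/2$. We have $u-v=(t-1)v+|u|(\hat u-\hat v)$ and $|\hat u-\hat v|\le3\eta$. Hence
$$\rho(z-x)\le|t-1|\rho(v)+3\eta\kappa\,t|v|\le(|t-1|+t/3)\,\rho(v)\le\rho(v).\qquad\blacksquare$$

In particular,
$$i\in I\in\mathcal I_n^\kappa(x)\quad\Longrightarrow\quad\{j\in[n]:X_j\in D(X_i,x)\}\subseteq I.\tag{5}$$

The next lemma is deterministic.

**Lemma 8 (Covering lemma).** *Let $z_1,\dots,z_n\ge0$ and $t>0$. Let $E$ be a bounded set such that every $x\in E$ has some $I_x\in\mathcal I_n^\kappa(x)$ with $\sum_{i\in I_x}z_i>t|I_x|$. Then $E$ is contained in a finite union $U$ of sectors, with apexes in $\{X_i:z_i>0\}$, such that*
$$\#_n(U)\le\frac\Gamma t\sum_{i=1}^nz_i,\qquad\Gamma=\gamma\big(2+\log_{3/2}(72\kappa)\big).$$

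**Proof.** For $x\in E$, the set $J_x=\{i\in I_x:z_i>0\}$ is nonempty. Put
$$R_x=\max_{i\in J_x}|X_i-x|,\qquad U_x=\bigcup_{i\in J_x}D(X_i,x).$$
By Lemma 7, $U_x$ contains the closed ball of radius $\eta R_x/2$ around $x$. By (5), $\#_n(U_x)\le|I_x|$.

Choose points $x_1,x_2,\dots$ as follows. While $E\setminus\bigcup_{b<a}U_{x_b}$ is nonempty, pick $x_a$ in it so that $R_{x_a}$ is at least half the supremum of $R_x$ over this set.

Fix $i\in[n]$ and $e\in\Theta$. Consider the steps $a$ with $i\in J_{x_a}$ and $e(X_i,x_a)=e$, and write $\delta_a=|x_a-X_i|$. Let $a<b$ be two such steps. The point $x_b$ lies in $S(X_i,e,\delta_b)$ but not in $S(X_i,e,\frac32\delta_a)$, so $\delta_b>\frac32\delta_a$. Moreover,
$$\eta R_{x_a}/2<|x_b-x_a|\le2\delta_b\qquad\text{and}\qquad\delta_b\le R_{x_b}\le2R_{x_a}.$$
Take $a$ to be the first such step. All later values $\delta_b$ lie in $(\eta R_{x_a}/4,\,2R_{x_a}]$, and each exceeds the previous one by a factor of more than $3/2$. There are thus at most $2+\log_{3/2}(8/\eta)$ such steps.

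It follows that each $i$ belongs to at most $\Gamma$ of the sets $J_{x_a}$. The procedure therefore stops, and $U=\bigcup_aU_{x_a}$ covers $E$. Finally,
$$\#_n(U)\le\sum_a|I_{x_a}|\le\frac1t\sum_a\sum_{i\in J_{x_a}}z_i\le\frac\Gamma t\sum_iz_i.\qquad\blacksquare$$

We now pass from counts to measure. We need a cost linear in the number of sectors, with no logarithmic factor. The same saving is known for intersection-closed concept classes (Auer and Ortner, 2007; Darnstädt, 2015). We give a direct proof of the form we use.

**Lemma 9 (Unions of sectors).** *Fix pairs $(y_\ell,e_\ell)$, $\ell\in[L]$. Let $\mathcal U$ be the class of unions $\bigcup_\ell D_\ell$ in which each $D_\ell$ is empty or is a sector with apex $y_\ell$ and direction $e_\ell$. Draw $m$ independent points from a probability measure $\nu$, and let $\#(U)$ count those in $U$. Then*
$$\zeta=\sup_{U\in\mathcal U}\big(m\nu(U)-4\#(U)-8L\big)_+$$
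*satisfies $\mathbb P(\zeta>s)\le e^{-s/4}$ for all $s\ge0$. In particular, $\mathbb E\zeta\le4$ and $\mathbb E\zeta^2\le32$. If $L=0$, then $\zeta=0$.*

**Proof.** By right-continuity, rational radii suffice in the supremum. Hence $\zeta$ is measurable, jointly in the points and the apexes.

For a vector $\mathbf t$ of $L$ nonnegative integers, we build a deterministic set $W_{\mathbf t}$. Start from $W^0=\emptyset$. At step $\ell$, let $D'_\ell$ be the smallest allowed value of $D_\ell$ with $m\nu(D'_\ell\setminus W^{\ell-1})\ge t_\ell$, and put $W^\ell=W^{\ell-1}\cup D'_\ell$. If some value qualifies, a smallest one exists by right-continuity. If none does, discard $\mathbf t$. The set $W_{\mathbf t}=W^L$ satisfies $m\nu(W_{\mathbf t})\ge\|\mathbf t\|_1$, so
$$\mathbb Ee^{-\#(W_{\mathbf t})}\le\exp\big(-(1-e^{-1})\|\mathbf t\|_1\big)\le e^{-\|\mathbf t\|_1/2}.$$

Given $U=\bigcup_\ell D_\ell$, choose successively $t_\ell=\lfloor m\nu(D_\ell\setminus W^{\ell-1})\rfloor$. This vector is not discarded, and $D'_\ell\subseteq D_\ell$ for every $\ell$. Therefore $W_{\mathbf t}\subseteq U$ and
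$$m\nu(U)=\sum_\ell m\nu\Big(D_\ell\setminus\bigcup_{j<\ell}D_j\Big)\le\sum_\ell m\nu(D_\ell\setminus W^{\ell-1})\le\|\mathbf t\|_1+L.$$
Writing $\xi=\sup_U(m\nu(U)-4\#(U))$, we obtain
$$\mathbb Ee^{\xi/4}\le e^{L/4}\sum_{\mathbf t}e^{\|\mathbf t\|_1/4}\,\mathbb Ee^{-\#(W_{\mathbf t})}\le\Big(\frac{e^{1/4}}{1-e^{-1/4}}\Big)^L\le e^{2L}.$$
Markov's inequality finishes the proof. $\blacksquare$

**Proof of Theorem 6.** Let $N$ range over $1,2,4,\dots$ and $t$ over $\{2^a:a\in\mathbb Z\}$. Put
$$\pi_t=\mathbb P(Z>t),\qquad J=\{i\le2N:Z_i>t\}.$$

*Step 1: one level.* Suppose that $\pi_t<1$, and let $\nu_t$ be the law of $X$ given $Z\le t$. Then $\mu(U)\le\nu_t(U)+\pi_t$ for every Borel set $U$.

Condition on $J$ and on $(X_i)_{i\in J}$. The points $X_i$ with $i\in[N]\setminus J$ are then i.i.d. with law $\nu_t$, and their number is $m\ge N-|J|$. Apply Lemma 9 to them, with the $L=\gamma|J|$ pairs $(X_i,e)$, $i\in J$, $e\in\Theta$. Call the resulting variable $\zeta_{N,t}$. It vanishes when $J=\emptyset$, and $\mathbb P(J\neq\emptyset)\le2N\pi_t$. Hence
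$$\mathbb E\zeta_{N,t}\le8N\pi_t,\qquad\mathbb E\zeta_{N,t}^2\le64N\pi_t.\tag{6}$$
For every $n\in[N,2N]$ and every $U\in\mathcal U$, we have
$$N\mu(U)\le N\pi_t+|J|+m\nu_t(U)\le N\pi_t+(1+8\gamma)|J|+4\#_n(U)+\zeta_{N,t}.$$

Set $z_i=Z_i\,\mathbb I[Z_i>t]$. Since $Z_i\le z_i+t$, Lemma 8 applies to every bounded subset of $\{M_nZ>2t\}$. The union it provides belongs to $\mathcal U$, because sectors with a common apex and direction are nested. Also $|J|\le\sum_{i\le2N}z_i/t$. Letting the bounded subset increase gives
$$\mu\{M_nZ>2t\}\le\pi_t+\frac C{Nt}\sum_{i\le2N}Z_i\,\mathbb I[Z_i>t]+\frac{\zeta_{N,t}}N.\tag{7}$$
If $\pi_t=1$, then (6) and (7) hold with $\zeta_{N,t}=0$.

*Step 2: summing the levels.* Every $v\ge0$ satisfies $v^p\le\sum_t(4t)^p\,\mathbb I[v>2t]$. Since $p>1$, summing geometric series gives
$$\sum_tt^p\pi_t\le C\,\mathbb EZ^p,\qquad\sum_tt^{p-1}Z_i\,\mathbb I[Z_i>t]\le CZ_i^p.$$
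Thus (7) yields
$$\max_{N\le n\le2N}\int(M_nZ)^pd\mu\le C\Big(\mathbb EZ^p+\frac1N\sum_{i\le2N}Z_i^p+\Xi_N\Big),\qquad\Xi_N=\sum_t\frac{t^p}N\zeta_{N,t}.\tag{8}$$
By (6), $\mathbb E\,\Xi_N\le C\,\mathbb EZ^p$. This proves the bound in expectation.

*Step 3: the remainder.* We truncate and sum second moments along a geometric subsequence, as in Etemadi's proof of the strong law and its use for local averages by Hansmann et al. (2019).

Since $\mathbb EZ^p<\infty$, almost surely $\max_{i\le2N}Z_i^p\le N$ for all large $N$. For such $N$, the terms of $\Xi_N$ with $t^p>N$ vanish. Let $\Xi'_N$ be the sum of the terms with $t^p\le N$. We have $\sum_{t^p\le N}(t^p/N)^{1/2}\le4$, so Cauchy–Schwarz and (6) give
$$\sum_N\mathbb E(\Xi_N')^2\le4\sum_N\sum_{t^p\le N}\Big(\frac{t^p}N\Big)^{3/2}\mathbb E\zeta_{N,t}^2\le256\sum_t\pi_t\,t^{3p/2}\sum_{N\ge t^p}N^{-1/2}\le C\sum_tt^p\pi_t<\infty.$$
Hence $\Xi_N\to0$ almost surely. Applying the strong law of large numbers in (8) completes the proof. $\blacksquare$

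### 2.2 A Noise Bound

The VC dimension is needed only to prevent the selector from fitting bounded noise. Let $\epsilon$ be a function of $(X,Y)$ with $|\epsilon|\le1$ and $\mathbb E[\epsilon\mid X]=0$. For $T\ge1$, put
$$G_{n,T}(x)=\max_{I\in\mathcal I_n(x)}\frac{|\sum_{i\in I}\epsilon_i|}{|I|+TV_n}.$$

**Lemma 10 (Noise bound).** *Almost surely,*
$$\limsup_{n\to\infty}\int G_{n,T}\,d\mu\le C\sqrt{\frac{\log(eT)}T}.$$

The proof is in Appendix A. No factor $\log n$ appears because, for an average query, all neighborhoods of size at most $q$ together contain only $O(q)$ sample points. Sauer's lemma is applied to these points alone.

### 2.3 Global risk

**Proof of Theorem 5.** Fix $\alpha>0$. Let $Y^b$ be $Y$ clipped to $[-b,b]$, with $b>0$ so large that $\|Y-Y^b\|_p\le\alpha$. Choose a continuous, compactly supported $g$ with $\|g-f\|_{L_p(\mu)}\le\alpha$. Define
$$\epsilon=\frac{Y^b-\mathbb E[Y^b\mid X]}{2b},\qquad Z=|Y-2b\epsilon-g(X)|.$$
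Conditional expectation is a contraction in $L_p$, so $\|Z\|_p\le3\alpha$. By (4),
$$|\hat f_n(x)-f(x)|\le M_nZ(x)+2b\Big|\sum_iw_{ni}\epsilon_i\Big|+\Big|\sum_iw_{ni}g(X_i)-g(x)\Big|+|g(x)-f(x)|.\tag{9}$$

Consider the second term. By (4), $|\sum_iw_{ni}\epsilon_i|\le G_{n,T}(x)(1+TV_nw^*)$. Both $|\sum_iw_{ni}\epsilon_i|$ and $G_{n,T}$ are at most one, so
$$\Big|\sum_iw_{ni}\epsilon_i\Big|\le G_{n,T}(x)+T\min\{1,V_nw^*\}.$$
Let $n\to\infty$ and then $T\to\infty$ through the integers. Lemma 10 and Assumption 4 show that this term tends to zero in $L_1(\mu)$ almost surely.

If $\omega_g$ is the modulus of continuity of $g$, the third term is at most
$$\omega_g(\delta)+2\|g\|_\infty\Big(1-\sum_iw_{ni}\,\mathbb I[|X_i-x|\le\delta]\Big).$$
By Assumption 4, it also tends to zero in $L_1(\mu)$ almost surely.

These two terms are uniformly bounded. The integrals of their $p$-th powers therefore tend to zero almost surely and in expectation. Applying Theorem 6 to the first term of (9), we get $\limsup_n\mathcal R_p(\hat f_n)\le C\alpha^p$ almost surely and $\limsup_n\mathbb E\mathcal R_p(\hat f_n)\le C\alpha^p$. Let $\alpha\to0$ along a sequence. $\blacksquare$

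**Corollary 11 (Nearest neighbors).** *Suppose that $k_n\le\ell_n$, $k_n/V_n\to\infty$ and $\ell_n/n\to0$. Let both $\rho\in\mathcal N_n$ and $k\in[k_n,\ell_n]$ be chosen from the labelled sample and the query. If $\mathbb E|Y|^p<\infty$ with $p>1$, the resulting $k$-NN rule has $\mathcal R_p(\hat f_n)\to0$ almost surely and in expectation.*

**Proof.** Assumption 3 holds, and $V_n\max_iw_{ni}\le V_n/k_n\to0$. Let $r_n(x)$ be the Euclidean distance from $x$ to its $\ell_n$-th nearest sample point. The weights sum to one and, by (3), are carried by points within Euclidean distance $\kappa r_n(x)$ of $x$.

For each $x$ in the support of $\mu$, the strong law gives $r_n(x)\to0$ almost surely. Fubini's theorem and dominated convergence give the first part of Assumption 4. $\blacksquare$

**Corollary 12 (Kernel weights).** *Let $\phi:[0,\infty)\to[0,\infty)$ be nonincreasing, compactly supported and positive near zero. Suppose that $0<a_n\le b_n\to0$ and $na_n^d/V_n\to\infty$. Let $\rho\in\mathcal N_n$, scaled as in (3), and $h\in[a_n,b_n]$ be chosen from the labelled sample and the query. Then the conclusion of Corollary 11 holds for*
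$$w_{ni}(x)=\frac{\phi(\rho(X_i-x)/h)}{\sum_j\phi(\rho(X_j-x)/h)},\qquad 0/0:=0.$$

The proof is in Appendix B.

### 2.4 Discussion

Suppose that a metric learning algorithm, global or local, returns a nonzero positive semidefinite matrix $A$. Replace it by $A+\lambda\operatorname{tr}(A)I_d$, for a fixed $\lambda>0$. The resulting norm has distortion at most $\sqrt{1+1/\lambda}$, and the VC dimension is bounded. By Corollary 11, the associated $k_n$-NN rule is strongly universally consistent whenever $k_n\to\infty$ and $k_n/n\to0$. No property of the training objective is needed, and the sample need not be split.

The two conditions of Theorem 1 have separate roles. Bounded distortion controls the irregularity of $f$ and the tails of $Y$, through Theorem 6. Finite VC dimension controls the noise, through Lemma 10.

## 3 Inconsistency outside these conditions

Throughout this section $k=k_n\to\infty$, $k_n/n\to0$, and $Y\in\{0,1\}$.

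### 3.1 Unbounded distortion

**Proposition 13 (Degenerating norms).** *If $\kappa(\mathcal N)=\infty$, there are a deterministic sequence of norms in $\mathcal N$ and a distribution for which $\mathrm{Err}^*=0$ and $\mathrm{Err}_n\to1/2$.*

**Proof.** Take $\rho_j\in\mathcal N$ with $\kappa(\rho_j)\to\infty$, scaled to have maximum one on the Euclidean unit sphere. By Arzelà–Ascoli, we may assume that they converge to a seminorm $\rho_\infty$. There are unit vectors $v,w$ with $\rho_\infty(v)=0$ and $\rho_\infty(w)=1$.

Let $X=\xi w+Yv$, where $\xi$ is uniform on $[0,1]$ and $Y$ is an independent fair bit. The vectors $v,w$ are linearly independent, so $\mathrm{Err}^*=0$.

We have $\rho_\infty(X_i-X)=|\xi_i-\xi|$. The prediction based on $\rho_\infty$ is therefore independent of $Y$ and has error $1/2$. These distances are almost surely distinct. For each $n$, we can thus choose $j$ so large that $\rho_j$ and $\rho_\infty$ rank the sample identically with probability at least $1-1/n$. $\blacksquare$

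### 3.2 Planting a configuration at many scales

The other counterexamples need a single distribution that causes failure at infinitely many sample sizes. We use a multiscale construction, in the tradition of counterexamples for $k$-NN in infinite dimension (see Cérou and Guyader, 2006).

A **pattern** consists of a nonempty finite set $\Sigma\subset\mathbb R^d\setminus\{0\}$, an integer $c\ge1$, a number $\Lambda>0$ and a finite set $\mathcal F$ of norms. The construction divides the support into well separated cells. Each cell is a small copy of $\Sigma\cup\{0\}$ and receives about $\Lambda$ sample points. The origin has $c$ times the mass of each other site.

**Lemma 14 (Planting lemma).** *For each $j\ge1$, let a pattern be given for every $n$ in an infinite set $\mathbb N_j$, with $\Lambda=o(n)$ along $\mathbb N_j$. Then there exist increasing integers $n_j\in\mathbb N_j$, scales $\sigma_j>0$, a compactly supported random vector $X$, and measurable maps $\mathrm{cell}_j,\mathrm{site}_j$ on its support, with the following properties for the pattern of $(j,n_j)$.*

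*(i) The variables $\mathrm{cell}_j(X)$ and $\mathrm{site}_j(X)$ are independent. The first is uniform on $H_j$ values, where $\Lambda\le n_j/H_j\le(1+1/j)\Lambda$. The second equals each $z\in\Sigma$ with probability $1/(c+|\Sigma|)$, and equals $0$ otherwise.*

*(ii) Let $x,x'$ have sites $z,z'$, and let $\rho\in\mathcal F$. If their cells agree and $\rho(z'-z)<1$, then $\rho(x'-x)<\sigma_j$. If their cells differ or $\rho(z'-z)>1$, then $\rho(x'-x)>\sigma_j$.*

The proof is in Appendix C. We combine the lemma with the following observation, which holds because every $k$-NN weight is at most $1/k$.

> $(\ast)$ If a $\rho$-ball centered at the query contains at least $k$ sample points, of which fewer than $k/2$ have label $0$, then the $k$-NN rule with norm $\rho$ predicts $1$.

Suppose that a finite set $\Sigma$ is shattered by the balls of a family. Then $0\notin\Sigma$. After rescaling, each $A\subseteq\Sigma$ has a norm $\rho_A$ in the family with $\rho_A<1$ on $A$ and $\rho_A>1$ on $\Sigma\setminus A$.

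**Proposition 15 (Infinite VC dimension).** *If $V(\mathcal N)=\infty$, there are a global selector and a distribution with $\limsup_n\mathrm{Err}_n\ge\mathrm{Err}^*+1/72$.*

**Proof.** Apply Lemma 14 with a shattered set $\Sigma$ of size $23n^3$, and with
$$c=n^3,\qquad\Lambda=6k,\qquad\mathcal F=\{\rho_A:A\subseteq\Sigma\}.$$
Let $Y$ be independent of $X$ with $\mathbb P(Y=1)=1/3$. At $n=n_j$, select $\rho_A$, where $A$ is the set of nonzero sites of the sample points with label $1$. At other sample sizes, select any norm.

With probability at least $1-1/n$, no two sample points have the same nonzero site. Consider a query with site $0$. On this event, its $\rho_A$-ball of radius $\sigma_j$ contains exactly two groups of sample points from its cell: those with site $0$, and those with a nonzero site and label $1$.

The sizes of these groups are binomial, with means $(1+o(1))k/4$ and $(1+o(1))23k/12$. By Chebyshev's inequality and $(\ast)$, the prediction is $1$ with probability tending to one. The query has site $0$ with probability $1/24$, and predicting $1$ has excess error $1/3$. $\blacksquare$

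### 3.3 Growing families

**Proposition 16 (Too many shapes).** *Suppose that $V(\mathcal N_n)\ge\delta k_n$ for some $\delta>0$ and infinitely many $n$. Then there are a selector and a distribution with $\limsup_n\mathrm{Err}_n>\mathrm{Err}^*$.*

**Proposition 17 (Slowly growing distortion).** *Let $d\ge2$, $\sup_n\kappa_n=\infty$ and $\alpha>0$. There are a distribution with $\mathrm{Err}^*=0$ and a selector of Mahalanobis norms of distortion at most $\kappa_n$ such that $\limsup_n\mathrm{Err}_n\ge1-\alpha$. The selector depends only on $n$ and the query.*

Both are proved in Appendix C.

**Proof of Theorems 1 and 2.** In Theorem 1, (a) implies (c) by Corollary 11, and (c) implies (b) by (1). If (a) fails, Proposition 13 or Proposition 15 contradicts (b).

In Theorem 2, sufficiency follows from Corollary 11, after discarding any finitely many $n$ with $V(\mathcal N_n)=\infty$. Necessity follows from Propositions 16 and 17 together with (1). $\blacksquare$

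## 4 Conclusion

Every way of fitting a norm to the labelled sample preserves the universal consistency of $k$-NN if and only if the family searched has bounded distortion and finite VC dimension. Under these conditions, the norm and the number of neighbors can be refitted at each query, and convergence holds almost surely for unbounded labels.

Our negative results show that some selector fails. They do not decide whether a particular unregularized algorithm fails. The case $p=1$ and distances induced by learned nonlinear embeddings are not covered here.

## Appendix: Proofs

### A. The noise bound

**Proof of Lemma 10.** Write $V=V_n$, $G=G_{n,T}$ and $F=\int G\,d\mu$.

*Step 1: the queries that can use a given point.* Put
$$q_i(x)=\#_n(D(X_i,x))=1+\sum_{j\ne i}\mathbb I[X_j\in D(X_i,x)].$$
Separating a point's own contribution from a count in this way is the leave-one-out decoupling used for ratio estimators by Györfi et al. (2002) and Gjorgjevski et al. (2024). By (5), $i\in I\in\mathcal I_n(x)$ implies $q_i(x)\le|I|$.

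Condition on $X_i$ and fix $e\in\Theta$. Apply Lemma 9 to the other $n-1$ points, with $L=1$ and the pair $(X_i,e)$. Call the resulting variable $\zeta_{ie}$. If $q\ge1$, every sector $D$ with this apex and direction and with $\#_n(D)\le q$ satisfies
$$n\mu(D)\le1+4(q-1)+8+\zeta_{ie}\le(9+\zeta_{ie})q.$$
These sectors are nested, so the same bound holds for their union. Since $x\in D(X_i,x)$, we obtain
$$\mu\{x:q_i(x)\le q\}\le\frac{B_iq}n,\qquad B_i=\sum_{e\in\Theta}(9+\zeta_{ie}).\tag{10}$$
Here $\mathbb EB_i\le13\gamma$ and $\|B_i\|_4\le C$.

*Step 2: the mean.* Let $P_q(x)=\{i:q_i(x)\le q\}$. By (10),
$$\mathbb E\int|P_q(x)|\,\mu(dx)\le13\gamma q.$$
Each $I\in\mathcal I_n(x)$ with $|I|\le q$ is the trace on $P_q(x)$ of a ball centered at $x$. By Sauer's lemma, there are at most $(e(1+|P_q(x)|/V))^V$ such sets.

Given $X_1,\dots,X_n$, the variables $\epsilon_i$ are independent, centered and bounded by one. The maximal inequality for sub-Gaussian variables gives
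$$\mathbb E\Big[\max_{I\in\mathcal I_n(x),\,|I|\le q}\Big|\sum_{i\in I}\epsilon_i\Big|\ \Big|\ X_1,\dots,X_n\Big]\le\sqrt{2qV\log\big(2e(1+|P_q(x)|/V)\big)},$$
where an empty maximum is zero. The right side is concave in $|P_q(x)|$.

For a given $I$, let $q=2^aTV$, where $a\ge0$ is the least integer with $|I|\le q$. Then $|I|+TV\ge q/2$. Summing over $a$ and using Jensen's inequality, we find
$$\mathbb EF\le\sum_{a\ge0}2\sqrt{\frac{2\log\big(2e(1+13\gamma\,2^aT)\big)}{2^aT}}\le C\sqrt{\frac{\log(eT)}T}.\tag{11}$$

*Step 3: concentration.* Define $G^{(i)}$ and $F^{(i)}$ by deleting observation $i$, keeping $\mathcal N_n$ and $TV$ unchanged. Both $G(x)$ and $G^{(i)}(x)$ are suprema over the same balls.

If a ball misses $X_i$, its ratio is unchanged by the deletion. If it contains $X_i$ and has index set $I$, its ratio changes by at most $2/(|I|+TV)\le2/q_i(x)$. By (10), for $n\ge2$,
$$|F-F^{(i)}|\le2\sum_{a=0}^{\lfloor\log_2n\rfloor}2^{-a}\mu\{q_i\le2^{a+1}\}\le\frac{CB_i\log n}n.$$

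Let $\Delta_i$ be the Doob martingale differences of $F$ as the observations are revealed in order. Since $F^{(i)}$ does not involve observation $i$, we have $\|\Delta_i\|_4\le2\|F-F^{(i)}\|_4$. Burkholder's (1973) inequality, combined with Minkowski's, gives $\|\sum_i\Delta_i\|_4\le C(\sum_i\|\Delta_i\|_4^2)^{1/2}$. Therefore
$$\mathbb E|F-\mathbb EF|^4\le C\,\frac{\log^4n}{n^2}.$$
This is summable, so $F-\mathbb EF\to0$ almost surely. The lemma follows from (11). $\blacksquare$

### B. Kernel weights

**Proof of Corollary 12.** Assumption 3 is immediate. Choose $0<t_0<t_1$ with $\phi(t_0)>0$ and $\phi(t_1)=0$. Fix $T\ge1$ and a Euclidean ball $B$. Partition $\mathbb R^d$ into cubes of diameter $t_0a_n/\kappa$. The number $K_n$ of cubes meeting $B$ is $O(a_n^{-d})$, so $K_nV_n=o(n)$.

By Hoeffding's inequality and a union bound, the empirical and true masses of all unions of these cubes agree within $s$, except with probability at most $2^{K_n+1}e^{-2ns^2}$. This is summable for every $s>0$. The cubes that meet $B$ and contain at most $TV_n$ sample points have total empirical mass at most $TK_nV_n/n\to0$. Their total $\mu$-mass therefore tends to zero almost surely.

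For $x\in B$ outside those cubes, the weights sum to one and are carried by points within distance $t_1b_n$ of $x$. They also satisfy $V_n\max_iw_{ni}\le\phi(0)/(T\phi(t_0))$. Letting $T\to\infty$ and $B\uparrow\mathbb R^d$ proves Assumption 4, and Theorem 5 applies. $\blacksquare$

### C. The counterexamples

**Proof of Lemma 14.** We build finite sets $F_1,F_2,\dots$ recursively. Let $Q_j=\prod_{i<j}|F_i|$. Choose $n_j\in\mathbb N_j$, larger than the preceding choices, such that its pattern satisfies $n_j/(Q_j\Lambda)\ge j$. Put $h_j=\lfloor n_j/(Q_j\Lambda)\rfloor$.

For this pattern, consider the finitely many strict inequalities $\rho(z'-z)<1$ or $\rho(z'-z)>1$ that hold with $\rho\in\mathcal F$ and $z,z'\in\Sigma\cup\{0\}$. Choose $\tau_j>0$ so that they persist when a vector of length at most $4\tau_j$ is added to $z'-z$. Choose $R_j$ so that $\rho(u)>1$ whenever $\rho\in\mathcal F$ and $|u|\ge R_j$.

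Let $O_j$ consist of $c$ distinct points outside $\Sigma$ and within $\tau_j$ of the origin. Let $F_j$ be a union of $h_j$ translates of $\Sigma\cup O_j$, at mutual distance at least $R_j+2\tau_j$. Write $g_j$ for the least distance between distinct points of $F_j$.

Next choose $\sigma_1,\sigma_2,\dots$ so that, for all $i>j$,
$$\sigma_i\max_{u\in F_i}|u|\le2^{j-i}\sigma_j\min\{\tau_j,g_j/4\},\qquad\sigma_iR_i\le\sigma_jg_j/2.$$
This is possible because each $\sigma_i$ is subject to finitely many positive upper bounds. Define
$$X=\sum_j\sigma_jU_j,$$
where the digits $U_j$ are independent and uniform on $F_j$. Two digit sequences that first differ at index $i$ give points at distance at least $\sigma_ig_i/2$. The digits are therefore continuous functions on the compact support of $X$.

Let $\mathrm{cell}_j$ record $U_1,\dots,U_{j-1}$ and the translate that contains $U_j$. Let $\mathrm{site}_j$ be the position of $U_j$ within that translate, with all points of $O_j$ mapped to $0$. Then (i) holds with $H_j=Q_jh_j$.

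If $x,x'$ lie in different cells, then $|x'-x|\ge\sigma_jR_j$, whether they differ in an earlier digit or only in the translate. If they lie in the same cell, then $(x'-x)/\sigma_j$ is within $4\tau_j$ of $z'-z$. This proves (ii). $\blacksquare$

In the next two proofs, the selector is arbitrary at sample sizes other than the $n_j$, and wherever it is not specified.

**Proof of Proposition 16.** Put $\beta=12/\delta$. Let $P_1,P_0$ be independent Poisson variables with means $\theta\beta$ and $(1-\theta)\beta$, and let $P=P_0+P_1$. At $\theta=1/2$,
$$\mathbb E\big[P\,\mathbb I[P_1>P_0]\big]\ge\tfrac12\mathbb E\big[P\,\mathbb I[P\text{ odd}]\big]=\tfrac\beta2\,\mathbb P(P\text{ even})\ge\frac3\delta.$$
By monotone convergence and continuity, we can fix an integer $b$ and a number $\theta<1/2$ such that
$$\psi:=\mathbb E\big[P\,\mathbb I[P_1>P_0,\ P\le b]\big]>2/\delta.$$

Apply Lemma 14 along the large $n$ with $V(\mathcal N_n)\ge\delta k$. Use a shattered set $\Sigma$ of size $s=\lfloor\delta k\rfloor$, and
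$$c=\Big\lceil\frac k{8b\beta}\Big\rceil,\qquad\Lambda=\beta(s+c),\qquad\mathcal F=\{\rho_A:A\subseteq\Sigma\}.$$
Let $Y$ be independent of $X$ with $\mathbb P(Y=1)=\theta$.

Fix a cell at sample size $n_j$. Call a site $z\in\Sigma$ *good* if, within this cell, it holds at most $b$ sample points and a strict majority of them have label $1$. Let $\psi_z$ be its number of points if it is good, and $0$ otherwise.

The variables $\psi_z$ are exchangeable and bounded by $b$. As $j\to\infty$, the label counts at two distinct sites converge jointly to independent copies of $(P_0,P_1)$. Thus $\mathbb E\psi_z\to\psi$ and the covariances tend to zero. By Chebyshev's inequality, $s^{-1}\sum_z\psi_z\to\psi$ in probability. With probability tending to one, the good sites therefore hold at least $k$ points. Also with probability tending to one, site $0$ holds at most $k/(4b)$ points of the cell.

For a query with site $0$ in this cell, add good sites to $A$ in a fixed order until they hold at least $k$ points, and select $\rho_A$. The sites in $A$ hold at most $k+b$ points. At each of them, the fraction of zero labels is at most $\frac12-\frac1{2b}$. The number of zero labels in the ball of radius $\sigma_j$ is then at most
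$$\frac k{4b}+\Big(\frac12-\frac1{2b}\Big)(k+b),$$
which is less than $k/2$ for large $k$. By $(\ast)$, the prediction is $1$.

The query has site $0$ with probability $c/(c+s)$, which has a positive limit. Predicting $1$ has excess error $1-2\theta>0$. $\blacksquare$

**Proof of Proposition 17.** At level $j$, let $\Sigma$ consist of $s_j\ge8\cdot2^j/\alpha$ distinct unit vectors. Set $c=8$ and $\Lambda=(s_j+8)k/4$. For $z\in\Sigma$ and $K_j\ge1$, define a Mahalanobis norm of distortion $K_j$ by
$$\rho_z(u)^2=\tfrac12\langle u,z\rangle^2+\tfrac12K_j^2\,|u-\langle u,z\rangle z|^2.$$
Then $\rho_z(-z)<1$ and $\rho_z(-2z)>1$. For $K_j$ large enough, depending only on $\Sigma$, we have $\rho_z(z'-z)>1$ for all distinct $z,z'\in\Sigma$. Apply Lemma 14 with $\mathcal F=\{\rho_z:z\in\Sigma\}$ and $\mathbb N_j=\{n:\kappa_n\ge K_j\}$.

Let $Y=1$ if $\mathrm{site}_j(X)=0$ for some $j$, and $Y=0$ otherwise. Then $\mathrm{Err}^*=0$ and
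$$\mathbb P(Y=1)\le\sum_j\frac8{s_j+8}\le\alpha.$$

At sample size $n_j$, select $\rho_z$ for a query with site $z\ne0$. Its ball of radius $\sigma_j$ contains exactly the sample points of its cell with site $z$ or $0$. Their numbers are binomial, with means $(1+o(1))k/4$ and $(1+o(1))2k$ respectively. All points with site $0$ have label $1$.

By Chebyshev's inequality and $(\ast)$, the prediction is $1$ with probability tending to one, uniformly over such queries. Every query with $Y=0$ is of this kind. Hence $\mathrm{Err}_{n_j}\ge1-\alpha-o(1)$. $\blacksquare$
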